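# Sharp Download Time Bounds for Simplex Queues with Exponential Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simplex code lets a user read a hot data object from one systematic server or from any of $t$ disjoint pairs of servers. When every request is replicated to all of them, the known bounds on the average download time can be arbitrarily far apart, and the known $M/G/1$ approximation has no error guarantee. We analyze this system for Poisson requests for a single object and independent exponential service times of unit rate. We prove the conjecture of Aktaş, Najm and Soljanin that the probabilities of the request service types are strictly decreasing. We show that the system is stable exactly when the arrival rate is below the saturated throughput $\lambda^*$, and that $\lambda^*=2\sqrt{t/\pi}+2/\pi+O(t^{-1/2})$. In terms of $\lambda^*$, we determine the average download time within a factor of $4$ for every $t$, and within a factor of $1+O(t^{-1/2})$ as $t$ grows, uniformly over the stability region. Finally, the $M/G/1$ approximation, evaluated with the true type probabilities, has worst-case relative error of order exactly $t^{-1/2}$ as $t\to\infty$.

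## I. Introduction

Storage systems keep popular data in redundant form so that it can be read in several ways. With a simplex code of availability $t$, an object can be read from its systematic server or recovered from any of $t$ disjoint groups of two servers. Under *replicate-to-all* scheduling, each request is sent to all $2t+1$ servers. Its outstanding copies are cancelled once the systematic server, or both servers of some group, have finished it.

The difficulty in analyzing this system is that one server in a group can run ahead of its sibling. A request may therefore reach the head of the line with a copy already finished in $j$ of the groups. It is then said to have *type* $j$. We write $S_j$ for its remaining service time and $f_j$ for the fraction of requests of type $j$.

Kadhe, Soljanin and Sprintson [2] bounded the average download time $E[T]$ from above by that of the split-merge system, an $M/G/1$ queue with service time $S_0$. Aktaş, Najm and Soljanin [1] introduced the types and gave a lower bound by an $M/G/1$ queue with service time $S_t$ [1, Thm. 1]. Their central result [1, Prop. 1] is the approximation of $E[T]$ by the Pollaczek–Khinchine formula

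$$
T_{\rm PK}=E[S]+\frac{\lambda E[S^2]}{2(1-\lambda E[S])}, \tag{1}
$$

where $\lambda$ is the arrival rate and $S$ is the mixture of the $S_j$ with weights $f_j$. Successive service times are dependent, so (1) is a heuristic, which they support by simulation. Their estimates of the weights for general $t$ rest on the conjecture $f_0>f_1>\dots>f_t$ [1, Conj. 1]. The bounds and the approximation were later extended to other localities in [3]. To our knowledge, the conjecture has remained open and no error bound for (1) has been proved.

More is known about downloading an entire coded file [4], [5], including recent stability results for $(n,k)$ fork-join systems [6]. In those systems every finished task counts towards its job. Here a finished copy is wasted whenever the request is completed elsewhere, so those results do not apply.

In this paper, we prove the following for exponential servers of unit rate.

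1. The conjecture holds for every $t$ and every stable arrival rate (Theorem 1).
2. The stability region is $\lambda<\lambda^*$, where $\lambda^*$ is the throughput under an infinite backlog. We give explicit bounds on $\lambda^*$ that differ by $O(t^{-1/2})$ (Theorem 2). The earlier bounds only place it between about $2\sqrt{t/\pi}$ and $t+1$.
3. At every stable arrival rate, $|E[T]-\hat T|\le 6\hat T/\sqrt t$ (Theorem 4), where
$$
\hat T=E[S_0]+\frac{\lambda E[S_0^2]}{2(1-\lambda/\lambda^*)}. \tag{2}
$$
We also give bounds within a factor of $4$ for every $t$ (Theorem 4), and within a factor of $1.14$ for $t=1$ (Theorem 3).
4. The relative error of (1) is $O(t^{-1/2})$ uniformly over the stability region, and this order is attained in heavy traffic (Theorem 5).

We do not obtain a closed form for $\lambda^*$ when $t\ge2$, and we do not treat cold data traffic or non-exponential servers.

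Several of our tools are borrowed. Deciding stability from a saturated system is the rule of Baccelli and Foss [7], and for $t=1$ the saturated system is the high traffic chain solved in [1]. Its use for bounding delay is close in spirit to [8]. Monotone couplings are standard for cancel-on-completion systems; see, e.g., [9]. The main new ingredients are the test function that proves the conjecture and the fact that one finished copy saves at most $1/(2t)$ units of expected time, however long the queue is.

Sec. II defines the model. Sec. III studies the types, and Sec. IV the stability region. Sec. V bounds the download time for availability one, and Sec. VI for any availability. Supporting estimates are proved in the Appendix.

## II. System Model

Requests for one object arrive as a Poisson process of rate $\lambda>0$. There is one systematic server, and there are $t\ge1$ disjoint recovery groups of two servers. Simplex codes have $t=2^k-1$, but we allow any $t$. Each server works in FIFO order, and cancellation is immediate. Service times are independent and exponential with rate $1$. For a common rate $\mu$, replace $\lambda$ by $\lambda/\mu$ and $T$ by $\mu T$.

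### A. Markov process

Requests depart in the order of arrival. Let $N$ be the number present. The *lead* $L_g\le N$ of group $g$ is the number of these requests that one of its servers has finished. Write $L=(L_1,\dots,L_t)$ and

$$
K_i=\#\{g:L_g\ge i\},\qquad |L|=\sum_gL_g=\sum_{i\ge1}K_i,\qquad Q=\sum_{i\ge2}K_i .
$$

The pair $(N,L)$ is an irreducible Markov process with the following transitions.

- $N$ increases by one at rate $\lambda$.
- If $L_g<N$, then $L_g$ increases by one, at rate $2$ if $L_g=0$ and at rate $1$ otherwise.
- A departure occurs at rate $R=(1+K_1)\mathbf 1\{N\ge1\}$. It reduces $N$ and every positive lead by one, so each $K_i$ is replaced by $K_{i+1}$.

We call the system *stable* if this process is positive recurrent. Let $\mathcal G$ be its generator. The rates are bounded, so in steady state $E[\mathcal G\phi]=0$ for every integrable $\phi$.

The *saturated system* is the process $L$ with $N=\infty$. Since $R\ge2$ whenever some lead is positive, $\mathcal G\sum_gL_g^2\le 3t-2|L|$. The saturated system is therefore positive recurrent. We define $\lambda^*$ as its steady state departure rate $E[1+K_1]$.

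To compare systems, give each server $s$ a Poisson clock of rate one. Let $x_s$ count the requests that it has finished or had cancelled, and let $A$ count the arrivals so far. A ring replaces $x_s$ by $\min(x_s+1,A)$. Every coordinate is then raised to at least the number of departures, $\max\{x_0,\max_g\min_{s\in g}x_s\}$, where $0$ denotes the systematic server. Both steps are monotone and commute with truncation at any level $n$. This gives the following.

**Observation 1.** *With common clocks, more initial progress or earlier arrivals cannot delay any departure. The progress of the first $n$ requests does not depend on later requests.*

### B. Request service times

A request starts service when it reaches the head of the line. Its type $J$ is the value of $K_1$ at that moment. Whenever $K_1=j$ and $N\ge1$, the time to the next departure is distributed as $S_j$, where, as in [1],

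$$
\Pr\{S_j>s\}=e^{-(t+1)s}(2-e^{-s})^{t-j}. \tag{3}
$$

Put $m_j=E[S_j]$, $\sigma_j=E[S_j^2]/2$ and $\Delta_j=m_j-m_{j+1}$. The next lemma is proved in Appendix A.

**Lemma 1.** *The sequences $m_j$ and $\sigma_j$ are decreasing and convex. Moreover:*

(a) $2(t-k)\Delta_k=1-(k+1)m_k$ *for* $0\le k<t$, *and* $\Delta_{k-1}-\Delta_k\le m_0/(2t+3)$ *for* $1\le k<t$.

(b) $\sigma_0-\sigma_1\le m_0/(2t)$ *and* $m_0^2/2\le\sigma_0\le m_0^2$.

(c) $2/(3\sqrt t)\le m_0\le 1/\sqrt t$, $\;m_0\le 2/3$, *and* $m_0\le 4m_1/3$.

(d) $m_0=\tfrac12\sqrt{\pi/t}+O(t^{-3/2})$ *and* $\sigma_0\sim1/(2t)$ *as* $t\to\infty$.

## III. Probabilities of the Service Types

In this section, the system is in steady state and is either stable or saturated. Let $\rho=\Pr\{N\ge1\}$. In the saturated case, read $\lambda=\lambda^*$ and $\rho=1$.

The type of a request equals the value of $K_2$ just before its predecessor departs. This also holds when the departure empties the system, since both are then zero. Averaging over departures, and using Little's law and $E[R]=\lambda$, we get for any function $\Phi$

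$$
\lambda E[\Phi(J)]=E[R\,\Phi(K_2)],\qquad \rho=\lambda E[S]=\lambda E[m_J],\qquad E[K_1]=\lambda-\rho. \tag{4}
$$

### A. Balance relations

For $i\ge2$, the count $K_i$ increases by one at rate $B_i=(K_{i-1}-K_i)\mathbf 1\{N\ge i\}$. Note that $\sum_{l\ge i}B_l\le K_{i-1}$, with equality in the saturated system. Write $\nabla\Phi(k)=\Phi(k+1)-\Phi(k)$.

**Lemma 2.** *Let $\Phi$ be nondecreasing with $\Phi(0)=0$, and let $i\ge2$. Then*

$$
E[R\,\Phi(K_i)]=\sum_{l\ge i}E[B_l\nabla\Phi(K_l)], \tag{5}
$$

$$
E[\Phi(K_i)]\le m_1E[R\,\Phi(K_i)]. \tag{6}
$$

*Proof.* The equation $E[\mathcal G\Phi(K_l)]=0$ reads

$$
E[R\,\Phi(K_l)]=E[B_l\nabla\Phi(K_l)]+E[R\,\Phi(K_{l+1})].
$$

The last term tends to zero as $l\to\infty$ by bounded convergence, so iteration gives (5).

The mean time to the next departure is $m_{K_1}$. Its first-step equation gives

$$
\mathcal G\bigl(m_{K_1}\Phi(K_i)\bigr)=-\Phi(K_i)+m_{K_1}B_i\nabla\Phi(K_i)+m_{K_2}R\,\Phi(K_{i+1}).
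$$

The second term vanishes unless $K_1\ge1$, and the third vanishes unless $K_2\ge1$. Both factors $m$ may thus be bounded by $m_1$. Taking expectations and using the first display with $l=i$ gives (6). ∎

**Lemma 3.** *The following hold.*

(a) $E[J]\le1-E[S]$, *with equality in the saturated system, and* $E[(J-j)^+]\le2^{-j}E[J]$ *for all* $j\ge0$.

(b) $E[S]\ge m_1$ *and* $E[\sigma_J]\ge\sigma_1$.

(c) $E[RQ]\le E|L|\le(\lambda-\rho)/(1-m_1)\le\lambda$, $\;E[Q]\le\rho$, *and* $E[K_2^2]\le3$.

*Proof.* By (4) and (5) with $\Phi(k)=(k-j)^+$,

$$
\lambda E[(J-j)^+]=E\sum_{l\ge2}B_l\mathbf 1\{K_l\ge j\}\le E[K_1\mathbf 1\{K_2\ge j\}].
$$

For $j=0$ the right side is $\lambda(1-E[S])$, and equality holds in the saturated system. For $j\ge1$ it is at most $\lambda\Pr\{J\ge j\}$. Since $\Pr\{J\ge j\}=E[(J-j+1)^+]-E[(J-j)^+]$, this proves (a).

Convexity gives $m_J\ge m_0-J(m_0-m_1)$, and likewise for $\sigma_J$. Now (b) follows from $E[J]\le1$.

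With $\Phi(k)=k$, Lemma 2 gives $E[RK_i]\le E[K_{i-1}]$ and $E[K_i]\le m_1E[K_{i-1}]$ for $i\ge2$. Summing over $i$,

$$
E[RQ]\le E|L|\le \frac{E[K_1]}{1-m_1},\qquad E[Q]\le m_1E|L|.
$$

The first two claims in (c) follow from (4) and $\rho\ge\lambda m_1$. Finally, $E[J^2]=E[J]+2\sum_{j\ge1}E[(J-j)^+]\le3$. Hence (6) gives $E[K_2^2]\le m_1\lambda E[J^2]\le3$. ∎

Thus a request has, on average, fewer than one finished copy when its service starts, however large $t$ is.

### B. Proof of the conjecture

**Theorem 1.** *For every $t\ge1$, in every stable system and in the saturated system,*

$$
f_0>f_1>\dots>f_t .
$$

*Proof.* Fix $0\le j<t$ and let

$$
U=\sum_{l\ge2}B_l\mathbf 1\{K_l=j\}.
$$

This is the rate at which waiting requests obtain their $(j+1)$st finished copy. A term is nonzero only if $K_{l-1}>K_l=j$. This happens for at most one $l$, and a nonzero term equals $K_{l-1}-j$. By (4) and (5) with $\Phi(k)=\mathbf 1\{k>j\}$, we have $E[U]=\lambda\Pr\{J>j\}$. Since $f_{j+1}=\Pr\{J>j\}-\Pr\{J\ge j+2\}$,

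$$
\lambda(f_j-f_{j+1})=E\bigl[R\mathbf 1\{K_2=j\}+R\mathbf 1\{K_2\ge j+2\}-U\bigr].
$$

Consider the disjoint events

$$
\{N\ge1,\ K_2=j\},\qquad\{K_2=j+1\},\qquad\{K_2\ge j+2\},
$$

and call their probabilities $a$, $b$ and $c$. Outside their union, both $U$ and the integrand vanish. On the first and third events $U\le K_1-j$, so $R-U\ge j+1$. On the second, the term $l=2$ of $U$ vanishes, so $U\le K_2-j=1$. Therefore

$$
\lambda(f_j-f_{j+1})\ge(j+1)(a+c)-b. \tag{7}
$$

It remains to show that $b<a+c$. Define

$$
\phi=\sum_{l\ge2}\phi_l,\qquad
\phi_l=\begin{cases}1/(2K_{l-1}-j)&\text{if }K_l=j+1,\\ 0&\text{otherwise.}\end{cases}
$$

Since $0\le\phi\le|L|$, the function $\phi$ is integrable by Lemma 3. Arrivals leave it unchanged, and the other transitions act as follows.

- A departure turns each $\phi_l$ into $\phi_{l+1}$, and so reduces $\phi$ by $\phi_2$.
- When $K_2=j+1$, an increase of $K_2$ also removes $\phi_2$. This has rate $K_1-j-1$. Together with departures, it removes $\phi_2$ at rate $2K_1-j$.
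- A term increases only when some $K_l$ with $l\ge2$ moves from $j$ to $j+1$. This has rate $U$ and adds $1/(2U+j)$.
- Every other effect removes a term or increases a denominator.

Consequently,

$$
\mathcal G\phi\le\tfrac12\mathbf 1\{U>0\}-\mathbf 1\{K_2=j+1\},
$$

and so $2b\le\Pr\{U>0\}$. A state with $N\ge2$, with $j$ leads equal to $2$ and with all other leads zero, belongs to the first event and has $U=0$. It has positive probability by irreducibility. Hence $2b<a+b+c$, and (7) gives $f_j>f_{j+1}$. ∎

The fraction of *time* spent serving type $j$ is $\lambda f_jm_j$, so these fractions are strictly decreasing as well.

## IV. Stability Region

Define

$$
\bar\Delta=\Delta_0-\sum_{k=1}^{t-1}2^{-k}(\Delta_{k-1}-\Delta_k).
$$

By convexity, $0<\Delta_{t-1}\le\bar\Delta\le\Delta_0$.

**Theorem 2.** *The system is stable if and only if $\lambda<\lambda^*$. In that case $E[N]<\infty$ and $\rho\ge\lambda/\lambda^*$. Moreover,*

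$$
\frac{1-\bar\Delta}{m_0-\bar\Delta}\le\lambda^*\le\frac{1-\Delta_0}{m_0-\Delta_0}, \tag{8}
$$

*and both sides of (8) equal $2\sqrt{t/\pi}+2/\pi+O(t^{-1/2})$.*

*Proof.* Suppose that the system is stable, and run the server clocks only while it is nonempty. By Observation 1, in any amount of busy time it completes no more requests than the saturated system does. Hence $\lambda\le\rho\lambda^*<\lambda^*$.

Conversely, let $\lambda<\lambda^*$. Let $v_n$ be the mean time to the $n$th departure in the saturated system started from $L=0$. The chain of leads at departures is positive recurrent, so $v_n/n\to1/\lambda^*$. Fix $n$ with $\lambda v_n<n$.

From any state with $N(0)\ge n$, let $\tau$ be the time of the $n$th departure. By Observation 1, $\tau$ is independent of future arrivals and $E[\tau]\le v_n$. Also, $\tau$ is at most the time of the $n$th ring of the systematic server. Thus $N(\tau)-N(0)$ has mean at most $\lambda v_n-n<0$ and a uniformly bounded second moment, while $E\int_0^\tau N(s)\,ds=O(N(0))$. There are therefore $\eta>0$ and $n_0\ge n$ such that

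$$
E[N(\tau)^2]-N(0)^2\le-\eta\,E\int_0^\tau(1+N(s))\,ds\qquad\text{whenever }N(0)>n_0.
$$

Sum this over successive blocks of $n$ departures. The expected integral of $1+N$ up to the hitting time of $\{N\le n_0\}$ is then at most $N(0)^2/\eta$. This set of states is finite, so the process is positive recurrent and $E[N]<\infty$.

For (8), write

$$
m_J=m_0-\Delta_0J+\sum_{k=1}^{t-1}(\Delta_{k-1}-\Delta_k)(J-k)^+ .
$$

In the saturated system put $x=E[m_J]=1/\lambda^*$. Lemma 3(a) gives $E[J]=1-x$ and

$$
m_0-\Delta_0(1-x)\le x\le m_0-\bar\Delta(1-x),
$$

which rearranges to (8). By Lemma 1, both $\Delta_0$ and $\bar\Delta$ are $1/(2t)+O(t^{-3/2})$. The reciprocals of both sides of (8) are thus $\frac12\sqrt{\pi/t}-1/(2t)+O(t^{-3/2})$, which gives the expansion. ∎

The table compares (8) with the interval $[1/m_0,\,t+1]$ implied by [1], [2], for the three smallest simplex codes.

| $t$ | Earlier interval for $\lambda^*$ | Interval (8) |
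|---|---|---|
| 1 | $[1.5,\ 2]$ | $5/3$ |
| 3 | $[2.187,\ 4]$ | $[2.418,\ 2.481]$ |
| 7 | $[3.142,\ 8]$ | $[3.453,\ 3.530]$ |

The value $5/3$ agrees with the departure rate of the high traffic chain in [1].

From now on, $\lambda<\lambda^*$ and $u=\lambda/\lambda^*$. Lemma 3(b), applied to the saturated system, gives $1/\lambda^*\ge m_1$. Together with Theorem 2 and Lemma 1, this yields

$$
u\le\rho\le\lambda m_0,\qquad \rho-u\le\lambda\Delta_0\le\frac{\lambda}{2t},\qquad \lambda^*m_0\le\frac43. \tag{9}
$$

## V. Download Time with Availability One

For the code $[a,b,a+b]$, a single quadratic function nearly determines the download time.

**Theorem 3.** *Let $t=1$ and $\lambda<5/3$. Then*

$$
E[T]=\frac{3+(1-\lambda)\xi}{5-3\lambda},\qquad\text{where}\quad \xi=\frac{E[L_1]}{\lambda}\in\Bigl[\frac13,\frac45\Bigr].
$$

*Proof.* Let $\phi=3\binom{N+1}2-NL_1+\binom{L_1}2$. An arrival changes $\phi$ by $3(N+1)-L_1$. An increase of the lead changes it by $L_1-N$, which is zero in the states where that transition is blocked. A departure changes it by $-3N$ if $L_1=0$ and by $-2N$ otherwise. In every state, therefore,

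$$
\mathcal G\phi=3\lambda+(1-\lambda)L_1-(5-3\lambda)N .
$$

The jumps of $\phi$ are $O(N+1)$, and $E[N]<\infty$. Letting $M\to\infty$ in $E[\mathcal G\min(\phi,M)]=0$ thus gives $E[\mathcal G\phi]=0$ by dominated convergence. Little's law yields the formula.

By (4) and Lemma 3(c) with $m_1=1/2$, we have $1-E[S]\le\xi\le2(1-E[S])$. By (9), $3/5\le E[S]\le2/3$. ∎

The two resulting bounds differ by a factor of at most $1.14$ at every load. At $\lambda=1$ they coincide and give $E[T]=3/2$, whereas the approximation of [1, Sec. IV] gives $43/30$.

## VI. Extension to Any Availability

### A. Time saved by a finished copy

Let $V(n,L)$ be the mean time to the $n$th departure in the saturated system started from $L$. Thus $V(0,L)=0$ and $V(n,0)=v_n$. By Observation 1, $V$ is nonincreasing in $L$, and it also gives the mean time to the $n$th departure in the actual system whenever $N\ge n$. Let $e_g$ be the $g$th unit vector.

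**Lemma 4.** *For all $n$, $L$ and $g$,*

$$
0\le V(n,L)-V(n,L+e_g)\le\frac1{2t}. \tag{10}
$$

*If $n\ge1$, $L_g=0$ and $L$ has $k$ positive entries, then also*

$$
V(n,L)-V(n,L+e_g)\ge\frac{1-(k+2)m_0}{2t}. \tag{11}
$$

*Proof.* We prove the upper bound in (10) by induction on $n$. The case $n=0$ is trivial. Run two saturated systems from $L$ and $L+e_g$ with common clocks. In group $g$, let $\alpha$ be the server with the extra finished copy and $\beta$ its sibling. Let $\tau\ge\tau'$ be the respective first departure times, and let $M$ and $M'$ be the respective leads just after them. Then

$$
V(n,L)-V(n,L+e_g)=E[\tau-\tau']+E[V(n-1,M)-V(n-1,M')].
$$

If $L_g\ge1$, then $\tau=\tau'$ and $M'=M+e_g$, so the induction hypothesis applies.

If $L_g=0$ and $L$ has $k$ positive entries, then $E[\tau-\tau']=\Delta_k$. Server $\beta$ cannot ring before $\tau'$, so there are three cases.

1. Server $\alpha$ rings before $\tau'$. Then $\tau=\tau'$ and $M'=M+e_g$.
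2. Server $\alpha$ does not ring before $\tau'$, and $\beta$ does not ring at $\tau'$. Then $\tau=\tau'$ and $M=M'$.
3. Server $\alpha$ does not ring before $\tau'$, and $\beta$ rings at $\tau'$. Then $M'_g=0$. In the first system the leads only grow until $\tau$, so $M\ge M'$.

A given clock rings on average $E[\tau']=m_{k+1}\le m_1$ times in $[0,\tau']$. Cases 1 and 3 therefore each have probability at most $m_1$. Only case 1 can contribute positively to the second expectation, so

$$
V(n,L)-V(n,L+e_g)\le\Delta_0+\frac{m_1}{2t}=\frac{1-m_0+m_1}{2t}\le\frac1{2t}.
$$

This proves (10).

Only case 3 can contribute negatively. In that case $|M|-|M'|$ counts the increases of positive leads in the first system during $(\tau',\tau)$. These occur at rate $K_1<R$, and the integral of $R$ up to the next departure has mean one. Their conditional mean number is thus at most one, and (10) gives

$$
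V(n,L)-V(n,L+e_g)\ge\Delta_k-\frac{m_1}{2t}.
$$

Lemma 1(a) gives $\Delta_k\ge(1-(k+1)m_0)/(2t)$, and (11) follows. ∎

**Corollary 1.** *For all $n$ and $L$,*

$$
\frac n{\lambda^*}-\frac{|L|}{2t}\le V(n,L)\le v_n\le\frac n{\lambda^*}+\frac1{2t}. \tag{12}
$$

*Proof.* By (10), $v_n-|L|/(2t)\le V(n,L)\le v_n$. Let $L^*$ be the lead vector just after a typical departure of the stationary saturated system. Then $E[V(n,L^*)]=n/\lambda^*$, and $E|L^*|=E[RQ]/\lambda^*\le1$ by Lemma 3(c). Averaging over $L^*$ gives $n/\lambda^*\le v_n\le n/\lambda^*+1/(2t)$. ∎

### B. Upper and lower bounds

**Theorem 4.** *For every $t\ge1$ and every $\lambda<\lambda^*$,*

$$
\frac{1-\lambda/(2\lambda^*)}{\lambda^*-\lambda}\le E[T]\le\frac{1+\lambda^*/(2t)}{\lambda^*-\lambda}. \tag{13}
$$

*Moreover,*

$$
E[T]=m_0+\frac{\lambda(\sigma_0+\theta m_0/t)}{1-\lambda/\lambda^*}\qquad\text{for some }\theta\in\bigl[-2,\tfrac12\bigr]. \tag{14}
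$$

*In particular, the bounds in (13) are within a factor of $4$, and $\hat T$ of (2) satisfies $|E[T]-\hat T|\le6\hat T/\sqrt t$.*

*Proof.* Poisson arrivals see time averages [10], so $E[T]=E[V(N+1,L)]$. Little's law gives $E[N]/\lambda^*=uE[T]$, which is finite. The upper bound in (13) now follows from (12).

For the lower bound, label a typical request $0$, and let $A_{-k}$ be the arrival time of its $k$th predecessor. At time $A_{-k}$, no copy of the requests $-k,\dots,0$ has been finished. Conditionally on the arrival process, Observation 1 shows that request $0$ has mean departure time at least $A_{-k}+v_{k+1}$, for every $k$. By (12),

$$
E[T]\ge E\sup_{k\ge0}\Bigl\{\frac{k+1}{\lambda^*}-(A_0-A_{-k})\Bigr\}.
$$

The right side is the mean sojourn time of an $M/D/1$ queue with service time $1/\lambda^*$, which is the left side of (13). The factor $4$ follows from $\lambda^*\le t+1\le2t$.

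To prove (14), start a saturated system from the current leads $L$, and let $L'$ be its leads just after the first departure. Then

$$
V(N+1,L)=m_{K_1}+E[V(N,L')\mid N,L].
$$

The time average of the residual service time is $E[m_{K_1}\mathbf 1\{N\ge1\}]=\lambda E[S^2]/2=\lambda E[\sigma_J]$. Taking expectations and subtracting $E[N]/\lambda^*$ gives the identity

$$
(1-u)E[T]=(1-\rho)m_0+\lambda E[\sigma_J]+\varepsilon, \tag{15}
$$

where

$$
\varepsilon=E\bigl[(V(N,L')-N/\lambda^*)\mathbf 1\{N\ge1\}\bigr].
$$

Now $|L'|$ equals $Q$ plus the number of increases of positive leads before the departure. As in Lemma 4, that number has conditional mean at most one. By (12) and Lemma 3(c),

$$
-\frac\rho t\le-\frac{E[Q]+\rho}{2t}\le\varepsilon\le\frac\rho{2t}.
$$

Subtracting $(1-u)\hat T=(1-u)m_0+\lambda\sigma_0$ from (15), we obtain

$$
(1-u)(E[T]-\hat T)=\varepsilon-(\rho-u)m_0-\lambda(\sigma_0-E[\sigma_J]).
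$$

Each of the two subtracted terms lies in $[0,\lambda m_0/(2t)]$, by (9) and Lemmas 1(b) and 3(b). Since $\rho\le\lambda m_0$, this proves (14). The last claim follows from $m_0/(t\sigma_0)\le2/(tm_0)\le3/\sqrt t$. ∎

Formula (2) is the split-merge formula with the true stability threshold in its denominator. By comparison, the split-merge bound itself is infinite on the nonempty interval $1/m_0\le\lambda<\lambda^*$. The lower bound $1/(t+1-\lambda)$ of [1] is too small by a factor of order at least $\sqrt t$ at every stable load.

### C. Accuracy of the $M/G/1$ approximation

The denominator of (1) contains $1-\rho$, while that of (2) contains $1-u$. Both vanish at the stability threshold, so we need to control their ratio. The following is proved in Appendix B.

**Lemma 5.** *For every $t\ge1$ and $\lambda<\lambda^*$, we have $0\le\rho-u\le90(1-\rho)/\sqrt t$.*

**Theorem 5.** *Let $T_{\rm PK}$ be given by (1), with the true probabilities $f_j$. There is an absolute constant $C$ such that*

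$$
\Bigl|\frac{T_{\rm PK}}{E[T]}-1\Bigr|\le\frac C{\sqrt t}\qquad\text{for all }t\ge1\text{ and }\lambda<\lambda^* .
$$

*The order is best possible:*

$$
\liminf_{t\to\infty}\ \liminf_{\lambda\uparrow\lambda^*}\ \sqrt t\,\Bigl(\frac{T_{\rm PK}}{E[T]}-1\Bigr)\ge\frac{\sqrt\pi}4 .
$$

*Proof.* We have $T_{\rm PK}=E[S]+\lambda E[\sigma_J]/(1-\rho)$. By Lemmas 1 and 3(b), both $E[S]/m_0$ and $E[\sigma_J]/\sigma_0$ lie in $[1-3/(2\sqrt t),\,1]$. By Lemma 5, $1\le(1-u)/(1-\rho)\le1+90/\sqrt t$. Hence $|T_{\rm PK}-\hat T|\le90\hat T/\sqrt t$.

Also, $\sigma_0\le m_0^2$, (9) and (13) give

$$
\hat T\le\frac{16}{9(\lambda^*-\lambda)}\le4E[T].
$$

Together with Theorem 4, this proves the first claim. We have not optimized the constant.

For the second claim, Appendix C shows that the term $\varepsilon$ in (15) satisfies

$$
\limsup_{t\to\infty}\ \limsup_{\lambda\uparrow\lambda^*}\ t\varepsilon\le-\frac14. \tag{16}
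$$

Since $\rho\ge u$, we have $T_{\rm PK}\ge\lambda E[\sigma_J]/(1-u)$. So (15) gives

$$
\frac{T_{\rm PK}}{E[T]}-1\ge1-\frac{E[T]}{T_{\rm PK}}\ge\frac{-\varepsilon-(1-\rho)m_0}{\lambda E[\sigma_J]} .
$$

Here $\rho\to1$ as $\lambda\uparrow\lambda^*$, and $\lambda E[\sigma_J]\le\lambda^*\sigma_0\sim(\pi t)^{-1/2}$. The claim follows from (16). ∎

## Appendix

### A. Proof of Lemma 1

For each $s$, the tail (3) is decreasing and convex in $j$. Hence so are $m_j$ and $\sigma_j$. During a service, $K_1$ moves from $k$ to $k+1$ at rate $2(t-k)$, and the service ends at rate $k+1$. Also,

$$
\sigma_k=E\int_0^{S_k}(S_k-s)\,ds=E\int_0^{S_k}m_{K_1(s)}\,ds .
$$

This gives $\sigma_0\le m_0^2$, and Jensen's inequality gives $\sigma_0\ge m_0^2/2$. Conditioning on the first transition gives

$$
2(t-k)\Delta_k=1-(k+1)m_k,\qquad 2(t-k)(\sigma_k-\sigma_{k+1})=m_k-(k+1)\sigma_k .
$$

This proves (b) and the first part of (a).

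The substitution $x=1-e^{-s}$ in (3) yields

$$
m_j=\int_0^1(1-x)^t(1+x)^{t-j}dx,\qquad m_0=\prod_{i=1}^t\frac{2i}{2i+1}\le\frac23 .
$$

Therefore $\Delta_{k-1}-\Delta_k\le\int_0^1x^2(1-x^2)^tdx=m_0/(2t+3)$, which completes (a).

Stirling's formula gives the expansion of $m_0$. By the product formula, $\sqrt t\,m_0$ increases with $t$, from $2/3$ to its limit $\sqrt\pi/2<1$. Moreover,

$$
\frac1{m_0}\le\prod_{i=1}^t\frac{i+2}{i+1}=1+\frac t2,
$$

so $\Delta_0=(1-m_0)/(2t)\le m_0/4$. This proves (c).

Finally, $\sigma_0=\int_0^1-\ln(1-x)\,(1-x^2)^tdx$. Using $x\le-\ln(1-x)\le x+x^2/(1-x)$, we get $\sigma_0=1/(2t+2)+O(t^{-3/2})$. This completes (d). ∎

### B. Proof of Lemma 5

Let $\pi_n=\Pr\{N=n\}$, so that $\pi_0=1-\rho$. Let $Z=\#\{g:L_g=N\ge1\}$ be the number of idle leading servers.

*Step 1: the loss due to idle servers.* Fix $n\ge1$ and consider the function $V(N+n,L)$. Under the service transitions of the saturated system, its drift is $-1$. When $N\ge1$, the actual system has the same service transitions, except that $Z$ lead increases of rate one are blocked. By (10), each blocked increase adds at most $1/(2t)$ to the drift. Taking expectations in steady state,

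$$
\rho\le\lambda E[V(N+n+1,L)-V(N+n,L)]+\frac{E[Z]}{2t}.
$$

Average this over $n=1,\dots,M$. The differences telescope to at most $v_M$, and $v_M/M\to1/\lambda^*$. Hence

$$
\rho-u\le\frac{E[Z]}{2t}. \tag{17}
$$

*Step 2: short queues.* Put $p=E[e^{-\lambda S_0}]$ and $\kappa=(1-p)/p$. By level crossing, level $n\ge1$ is entered at rate $\lambda(\pi_{n-1}+\pi_n)$. A visit ends at the next arrival or departure. The remaining service time is stochastically at most $S_0$, so a visit has mean length at most $(1-p)/\lambda$. Thus $\pi_n\le(1-p)(\pi_{n-1}+\pi_n)$, that is,

$$
\pi_n\le\kappa\,\pi_{n-1}. \tag{18}
$$

By Jensen's inequality and (9), $\kappa\le e^{4/3}-1<3$. Since $S_0$ is stochastically largest at $t=1$, evaluating $p$ there gives $\kappa\le\lambda(\lambda+4)/(\lambda+6)$. Using the first bound for $\lambda\ge4$ and the second for $\lambda\le4$, we get $\kappa/\lambda\le4/5$.

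*Step 3: the number of idle servers.* Suppose that $\lambda>1$, and let

$$
\psi=\sum_{g:L_g\ge1}\lambda^{L_g-N}\le t.
$$

Arrivals contribute $(1-\lambda)\psi$ to $\mathcal G\psi$. Increases of positive leads contribute $(\lambda-1)(\psi-Z)$. New leads contribute at most $2t\lambda^{1-N}\mathbf 1\{N\ge1\}$. Departures can only delete terms. By $E[\mathcal G\psi]=0$ and (18),

$$
(\lambda-1)E[Z]\le2t\sum_{n\ge1}\pi_n\lambda^{1-n}\le\frac{2t\,\kappa\,\pi_0}{1-\kappa/\lambda}\le30t\,\pi_0 .
$$

Combined with (17), this gives $\rho-u\le15(1-\rho)/(\lambda-1)$.

If $\lambda m_0>5/6$, then $\lambda>5/4$, and so $15/(\lambda-1)\le75/\lambda\le90m_0\le90/\sqrt t$. If $\lambda m_0\le5/6$, then (9) gives $1-\rho\ge1/6$ and

$$
\frac{\rho-u}{1-\rho}\le\frac{3\lambda}t\le\frac5{2tm_0}\le\frac{15}{4\sqrt t}.
$$

The lemma holds in both cases. ∎

### C. Proof of (16)

The constants implied by $O(\cdot)$ below do not depend on $\lambda$.

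*Step 1: reduction to $E[K_2]$.* Let $J'$ be the number of positive entries of the vector $L'$ from the proof of Theorem 4. Reduce these entries to one, and apply (11) to them one at a time. With (12), we get for $N\ge1$

$$
V(N,L')-\frac N{\lambda^*}\le\frac1{2t}\Bigl(1-J'+\frac{m_0J'(J'+3)}2\Bigr). \tag{19}
$$

Write $J'=K_2+Y$, where $Y$ counts the increases of $K_2$ before the first departure time $\tau$ of the saturated system started from $L$. These increases occur at rate $K_1-K_2<R$, so $\Pr\{Y\ge k\mid L\}\le2^{-k}$. Hence $E[Y^2]\le3$, and $E[J'^2]\le12$ by Lemma 3(c).

Since $\int_0^\tau(1+K_1(s))\,ds$ has conditional mean one and $K_2(s)\le J'$ for $s<\tau$,

$$
E[Y\mid L]=E\Bigl[\int_0^\tau(K_1(s)-K_2(s))\,ds\,\Big|\,L\Bigr]\ge1-E[\tau(1+J')\mid L].
$$

We have $E[\tau^2]\le2\sigma_0\le2/t$, so $E[\tau(1+J')]=O(t^{-1/2})$ by the Cauchy–Schwarz inequality. Taking expectations in (19) over $\{N\ge1\}$ therefore gives

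$$
\varepsilon\le\frac{-E[K_2]+O(t^{-1/2})}{2t}. \tag{20}
$$

*Step 2: $E[K_2]$ in heavy traffic.* The time average $E[K_2]$ equals $\lambda$ times the mean integral of $K_2$ over one service. Consider a service of type $j<t$ that starts with $N\ge2$. Each of the $t-j$ groups with zero initial lead is counted by $K_2$ at time $s$ of this service if both of the following hold.

- One of its clocks has rung at least twice, and the other has not rung.
- Neither the systematic server nor any other group has completed the request.

By independence of the clocks, the mean integral is at least

$$
w_j=(t-j)\int_0^\infty2e^{-(j+2)s}(1-e^{-s}-se^{-s})\bigl(1-(1-e^{-s})^2\bigr)^{t-j-1}ds .
$$

Substitute $s=y/\sqrt t$. For each fixed $j$, Fatou's lemma gives

$$
\liminf_{t\to\infty}\sqrt t\,w_j\ge\int_0^\infty y^2e^{-y^2}dy=\frac{\sqrt\pi}4 .
$$

By Theorem 2, $\liminf_{t\to\infty}\lambda^*w_j\ge1/2$.

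A service starts with $N=1$ exactly when the preceding departure leaves at most one request behind. The fraction of such services is $\pi_0+\pi_1$, which is at most $4(1-u)$ by (18) and (9). For any integer $M\ge1$, the fraction with $J>M$ is at most $1/M$, by Lemma 3(a). So for $t>M$,

$$
E[K_2]\ge\lambda\Bigl(1-\frac1M-4(1-u)\Bigr)\min_{j\le M}w_j .
$$

Let $\lambda\uparrow\lambda^*$, then $t\to\infty$, and then $M\to\infty$. This gives

$$
\liminf_{t\to\infty}\ \liminf_{\lambda\uparrow\lambda^*}E[K_2]\ge\frac12,
$$

and (16) follows from (20). ∎
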